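# Controlling the Restarts of a Non-Reversible Diffusion in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider decision problems on a finite network in which the action sets the cost and the probability of restarting, while the next state is drawn from a fixed, arbitrary Markov kernel. Optimal stopping is the simplest example. For costs bounded by one, we compute the optimal potentials and a policy to accuracy $\varepsilon$ in $N^{1+o(1)}\log(1/\varepsilon)$ operations, where $N$ is the size of the network, provided the expected time between restarts is at most $\exp(N^{o(1)})$. The algorithm is randomised, and operations are counted in exact arithmetic. No reversibility is assumed. Under the analogous horizon bound, the result extends to stopping games and to linear complementarity problems with a non-symmetric M-matrix. When actions also change the kernel, the cost is multiplied by logarithmic factors and by one plus a given bound on the mass an optimal policy diverts from a reference kernel.

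## Introduction

An agent moving on a network may have to decide where to go, and also whether to go on at all. The paper *Online Policy Gradient Methods for Decision Optimisation on a Network Through Restarted Diffusion* (hereafter RD) puts both decisions in one model. Its discount factor, or *transmittance*, depends on the action, and is the probability that the process does not restart. RD proposes gradient methods, tests them on small mazes, and leaves large networks for future work. We ask how fast the decision added by this model, that of restarting, can be optimised on a large network.

**Controlling the transmittance.** Suppose the actions of a state $s$ share a transition law $p_s$, and differ by their costs and transmittances. The optimal potential then solves
$$V(s)=\min_a\Big(C_s(a)+\gamma_{s,a}\sum_i p_s(i)V(i)\Big).$$
With a constant discount factor, this is a linear system. With action-dependent factors, it contains optimal stopping of an arbitrary Markov chain.

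**Cost of the known methods.** Write $n$ for the number of states, $A$ for the number of state-action pairs, $N$ for the size of the data, and $H$ for the horizon. We omit logarithmic factors.

- Value iteration costs $NH$. For a constant discount, a variance-reduced version costs $N+AH^2$ (Jin et al. 2024).
- For a constant discount, linear programming costs $nA+n^{2.5}$ (van den Brand et al. 2021). See Graur, Sidford and Tu (2026) for exact solvers.
- Optimal stopping reduces to at most $n$ linear systems (Chandrasekaran 1970), so that even linear-time solves would give $Nn$.
- Deterministic transitions lead to generalised flows, which cost $N+n^{1.5}$ (Jiang et al. 2025).

For optimal stopping of a general sparse chain, we know of no published bound which is both subquadratic in the size and polylogarithmic in the horizon.

**Reversible and non-reversible networks.** Two results come closest to ours. Cohen et al. (2016, 2017, 2018) evaluate a *fixed policy* on an arbitrary chain in almost-linear, and eventually nearly linear, time. Chen, Peng and Wang (2021) solve the obstacle problem of an *undirected* Laplacian, hence optimal stopping of a reversible chain, in nearly linear time. The solvers of the first kind square the kernel or eliminate states, which uses linearity. The second measures its progress by a convex energy which the solution minimises, which uses symmetry. Our equation has neither property.

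**Main contribution: an almost-linear algorithm without reversibility.** We solve $x=\Phi(Wx)$, where $\Phi$ acts on each coordinate by a non-decreasing, 1-Lipschitz, piecewise affine function, and where $\sum_k|W|^k$ has row sums at most $H$. For $H\le\exp(N^{o(1)})$, the cost is $N^{1+o(1)}\log(1/\varepsilon)$ (Theorem 4). This is optimal up to the factor $N^{o(1)}\log(1/\varepsilon)$. It covers the control of restarts (Theorem 5), stopping games, and M-matrix complementarity (Section 5.1).

**Second contribution: general actions.** For an arbitrary network, the factor $H$ of value iteration may be replaced, up to the same lower-order factors and a logarithm, by $1+J$. Here $J$ is a given bound on the mass which an optimal policy diverts from a reference kernel (Theorem 23).

**Ideas used, and their origin.** Restarts make the flow on the network divergence-free. We use this twice. First, contracting a suitable forest changes the non-symmetric operator by a sum of terms carried by short closed routes (Lemma 15). This allows one problem to be solved through about $K$ problems which are $K$ times smaller. Second, the non-linear terms cannot absorb more mass than is injected (Lemma 9). This allows them to be simplified at each level, although no energy is minimised.

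The forest-and-core structure is due to Mądry (2010). Its recursive use with simplified vertex functions is due to Chen, Peng and Wang (2021). Adding a large symmetric part to a directed Laplacian comes from Kyng, Meierhans and Probst Gutenberg (2022). Bounding a non-symmetric form through short cycles is classical (see Mathieu 2006). Lemma 9 is a discrete form of an estimate of Brezis and Strauss (1973), and our iteration follows the conceptual proximal method of Nemirovski (2004). What we add is the comparison of Lemma 15, the simplification rule of Lemma 10, and the recursion they permit.

**Limits of the results.** We do not obtain almost-linear time for all Markov decision processes, since $J$ may be as large as $H$. We count exact arithmetic operations and comparisons, and do not analyse rounding. We ran no experiments.

**Organisation of the exposition.** Section 1 contains the model and the main statements. Section 2 turns the problem into an equation on a balanced network. Section 3 constructs a smaller network, and Section 4 the recursive algorithm. Section 5 gives the applications. The longer proofs are in the appendices.

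## 1 Restart control over a network

We recall the model of RD in Section 1.1, and state the main results in Section 1.2.

### 1.1 Network, potentials and horizon

**Definition 1 (Network).** A network consists of the following.

1. A set $S$ of $n$ states, with a finite non-empty action set $A_s$ in each state.
2. For each action, a cost $C_s(a)\in[-1,1]$, a transmittance $\gamma_{s,a}\in[0,1]$, and a probability distribution $p_{s,a}$ on $S$.
3. A restart distribution $\bar\mu$ on $S$.

The network is *restart-controlled* if $p_{s,a}=p_s$ does not depend on $a$. Its size is then the number of states and actions, plus the number of non-zero entries of the $p_s$.

After paying $C_s(a)$, the agent moves according to $p_{s,a}$ with probability $\gamma_{s,a}$. Otherwise it restarts from $\bar\mu$. A policy $\pi$ selects one action per state. We write $M_\pi(s,i)=\gamma_{s,\pi(s)}p_{s,\pi(s)}(i)$, and $C_\pi$ for its vector of costs. Its potential $V_\pi=\sum_{k\ge0}M_\pi^kC_\pi$ is the expected cost until the first restart.

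**Assumption 2 (Bounded horizon).** A matrix $W$ has *horizon at most $H$* if $\sum_{k\ge0}|W|^k\mathbf 1\le H\mathbf 1$, with absolute values and inequalities taken entrywise. We are given $H$ such that every $M_\pi$ has horizon at most $H$.

If all transmittances are at most $\gamma_\infty<1$, one may take $H=1/(1-\gamma_\infty)$. Under Assumption 2, one policy minimises $V_\pi$ in all states at once. Its potential $V^*$ is the unique solution of
$$V(s)=\min_{a\in A_s}\big(C_s(a)+\gamma_{s,a}\,p_{s,a}\cdot V\big)\tag{1}$$
(Bertsekas and Tsitsiklis 1991).

Suppose $\|V-V^*\|_\infty\le\varepsilon/(2H)$, and let $\pi$ attain the minima on the right-hand side of (1). Then $C_\pi+M_\pi V^*\le V^*+\varepsilon/H$, so that $V_\pi\le V^*+\varepsilon$. It is therefore enough to approximate $V^*$.

### 1.2 Main results

**Notations 3 (Running time).** With $\ell=3+\log(NH)$, we write
$$\mathsf T(N,H)=N\,\ell^{\,c}\exp\big(c\sqrt{\log N\,\log\ell}\,\big),$$
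where the absolute constant $c$ may change between statements. If $\log H=N^{o(1)}$, then $\mathsf T(N,H)=N^{1+o(1)}$. Throughout, $0<\varepsilon\le1/2$. Piecewise affine functions are continuous, and are given by the ordered list of their pieces.

**Theorem 4 (Non-linear fixed points).** *Let $W\in\mathbb R^{S\times S}$ have horizon at most a given $H$. For each $s$, let $\Phi_s:\mathbb R\to\mathbb R$ be piecewise affine, non-decreasing and 1-Lipschitz, with $|\Phi_s(0)|\le1$. Let $N$ bound the total number of states, non-zero entries of $W$, and pieces. Then the equation*
$$x(s)=\Phi_s\big((Wx)(s)\big),\qquad s\in S,$$
*has a unique solution $x^*$. A randomised algorithm finds $x$ with $\|x-x^*\|_\infty\le\varepsilon$ in $\mathsf T(N,H)\log(1/\varepsilon)$ operations, with probability at least $1-1/N$. Randomness is used only in a preprocessing of $W$, which then serves for every such $\Phi$.*

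The proof is in Section A.2. It rests on Theorem 7 below.

**Theorem 5 (Optimal control of the restarts).** *Consider a restart-controlled network of size $N$ satisfying Assumption 2. With probability at least $1-1/N$, in $\mathsf T(N,H)\log(1/\varepsilon)$ operations, one finds $V$ and a policy $\pi$ such that $\|V-V^*\|_\infty\le\varepsilon$ and $V_\pi\le V^*+\varepsilon$.*

*Proof.* Put $\gamma_s=\max_a\gamma_{s,a}$ and $W(s,\cdot)=\gamma_sp_s$. This is the matrix of a policy, so its horizon is at most $H$. With the convention $0/0=0$, put
$$\Phi_s(t)=\min_{a\in A_s}\big(C_s(a)+(\gamma_{s,a}/\gamma_s)\,t\big).$$
This function has at most $|A_s|$ pieces, which are found by sorting the slopes. Equation (1) reads $V=\Phi(WV)$. We apply Theorem 4 with accuracy $\varepsilon/(2H)$. ∎

## 2 Balanced networks with absorption

We introduce the equation on which the algorithm works in Section 2.1, and relate it to the matrix $W$ in Section 2.2. In Section 2.3, we reduce to non-linear terms with few pieces.

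### 2.1 Energy and absorption

**Definition 6 (Balanced network).** A *balanced network* has vertex set $S\cup\{\partial\}$ and $m$ arcs $e=(u,v)$, with $u\ne v$, of weights $w_e>0$. At every vertex, the incoming and outgoing weights are equal. Equivalently, for every function $f$ on the vertices,
$$\sum_{e=(u,v)}w_e\,\big(f(u)-f(v)\big)=0.\tag{2}$$
Potentials $x\in\mathbb R^S$ are extended by $x_\partial=0$. The operator $L$ and the energy $\mathcal E$ of the network are given by
$$\langle Lx,y\rangle=\sum_{e=(u,v)}w_e(x_u-x_v)\,y_u,\qquad \mathcal E(x)=\frac12\sum_{e=(u,v)}w_e(x_u-x_v)^2 .$$
For $\chi\ge2$, the network is *$\chi$-bounded* if $\sum_ew_e\le\chi$ and $\|x\|_\infty^2\le\chi\,\mathcal E(x)$ for all potentials.

An *absorption* is a family $\beta=(\beta_s)_{s\in S}$ of non-decreasing piecewise affine functions with $\beta_s(0)=0$. We write $|\beta|$ for its total number of pieces.

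Equation (2) gives $\langle Lx,x\rangle=\mathcal E(x)$. It also shows that $L^\top$ is the operator of the reversed network. A $\chi$-bounded network is connected, so $n\le m$. On such a network, $x\mapsto Lx+\beta(x)$ is continuous and strongly monotone, hence bijective.

**Theorem 7 (Solving the absorption equation).** *A $\chi$-bounded balanced network with $m$ arcs can be preprocessed in $\mathsf T(m,\chi)$ operations so that, with probability at least $1-1/\chi$, the following holds. For every absorption $\beta$, every $b\in\mathbb R^S$ and every $\varepsilon$, one finds $x$ with*
$$\|Lx+\beta(x)-b\|_1\le\varepsilon\|b\|_1\tag{3}$$
*in $O\big((\mathsf T(m,\chi)+|\beta|)\log(1/\varepsilon)\big)$ operations.*

The proof is completed in Section 4.3.

### 2.2 Balancing a network through its restarts

The vertex $\partial$ collects the mass lost by $W$ and injects it again, as the restart does. The following change of variables is that of Cohen et al. (2016) and Ahmadinejad et al. (2019).

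**Lemma 8 (Balancing).** *Let $W\ge0$ have horizon at most $H$. Call* scaling *of $W$ a pair of vectors $(h,\mu)$ such that all entries of $(I-W)h$ and $(I-W^\top)\mu$ lie in $[1/2,3/2]$. Then $1/2\le h\le3H/2$ and $1/2\le\mu\le3nH/2$. The weights*
$$w_{uv}=\mu_uW_{uv}h_v,\qquad w_{u\partial}=\mu_u\,((I-W)h)_u,\qquad w_{\partial v}=h_v\,((I-W^\top)\mu)_v$$
*define, once loops are removed, an $8n^2H^2$-bounded balanced network. Its operator is $L=\operatorname{diag}(\mu)(I-W)\operatorname{diag}(h)$.*

*Proof.* The matrix $(I-W)^{-1}$ is entrywise at least $I$, with row sums at most $H$ and column sums at most $nH$. This gives the bounds on $h$ and $\mu$.

Counting loops, the incoming and outgoing weights at $u\in S$ both equal $\mu_uh_u$. Balance at $\partial$ and the formula for $L$ follow. The total weight is at most $2\sum_u\mu_uh_u\le8n^2H^2$. Finally, $w_{u\partial}\ge1/4$ gives $x_u^2\le8\,\mathcal E(x)$. ∎

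### 2.3 Simplifying the absorption

**Lemma 9 (Absorbed mass).** *For every absorption $\beta$ and every potential $x$, we have $\|\beta(x)\|_1\le\|Lx+\beta(x)\|_1$.*

*Proof.* By (2), $\langle Lx,\operatorname{sgn}x\rangle\ge\sum_ew_e(|x_u|-|x_v|)=0$. Moreover, $\langle\beta(x),\operatorname{sgn}x\rangle=\|\beta(x)\|_1$. We add the two relations. ∎

We call Problem (3) *elementary* when $\|b\|_1=1$, $\varepsilon=1/8$, and each $\beta_s$ has $O(\log 2n)$ pieces.

**Lemma 10 (Reduction to elementary problems).** *Problem (3) reduces to $\lceil\log_2(1/\varepsilon)\rceil$ elementary problems on the same network, with $O(|\beta|+n\log2n)$ further operations for each.*

*Proof.* It suffices to halve the residual. Let $x$ be the current point, and let $\nu>0$ be the $\ell^1$ norm of its residual. Looking for the next point in the form $x+\nu y$ gives a problem of the same kind, with absorption $t\mapsto(\beta_s(x_s+\nu t)-\beta_s(x_s))/\nu$. We may thus assume $x=0$ and $\|b\|_1=1$.

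Consider the levels $0$ and $\pm(9/8)^j/(8n)$, for $j\ge0$, up to the first with absolute value at least $2$. For each level which $\beta_s$ attains, choose a point where it does so, taking $0$ for the level $0$. Let $\tilde\beta_s$ interpolate linearly between these points, and be constant beyond the extreme ones. Then $\tilde\beta$ is an absorption with $O(\log2n)$ pieces per state.

Whenever $|\tilde\beta_s(t)|<2$, the numbers $\beta_s(t)$ and $\tilde\beta_s(t)$ lie between the same two consecutive levels. Hence
$$|\beta_s(t)-\tilde\beta_s(t)|\le\tfrac18|\tilde\beta_s(t)|+\tfrac1{8n}.$$
Let $y$ solve the elementary problem for $\tilde\beta$. Lemma 9 gives $\|\tilde\beta(y)\|_1\le9/8$, so the last inequality applies in every state. Therefore
$$\|Ly+\beta(y)-b\|_1\le\tfrac18+\tfrac9{64}+\tfrac18<\tfrac12.\qquad∎$$

## 3 Contracting a forest in a balanced network

In this section, we fix a $\chi$-bounded balanced network and a number $K\ge1$. We construct a forest in Section 3.1, estimate the effect of contracting it in Section 3.2, and build the next network in Section 3.3.

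We use two published results.

**Theorem 11 (Low-stretch trees; Abraham and Neiman 2019).** *In a connected undirected graph with $m$ edges of positive lengths, one finds in $m\log^{O(1)}(2m)$ operations a spanning tree $T$ such that $\sum_{\{u,v\}}d_T(u,v)/\operatorname{length}(u,v)=O(m\log^2 2m)$, where the sum runs over the edges.*

**Theorem 12 (Sparsification; Cohen et al. 2017).** *Consider a balanced network with $n+1$ vertices and $m$ arcs, whose weights are within a ratio $R$ of each other. Let $0<p<1$ and $\Lambda=\log(2mR/p)$. With probability at least $1-p$, in $m\Lambda^{O(1)}$ operations, one finds a balanced network on the same vertices, with $n\Lambda^{O(1)}$ arcs, whose operator $L'$ satisfies $|\langle(L'-L)x,y\rangle|\le\frac14\sqrt{\mathcal E(x)\mathcal E(y)}$ for all $x,y$.*

### 3.1 Forest and routes

We give the undirected edge $t=\{u,v\}$ the conductance $\bar w_t=w_{uv}+w_{vu}$ and the length $1/\bar w_t$.

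**Definition 13 (Rooted forest, routes).** A *rooted forest* with *core* $S'\subseteq S$ is a spanning forest $F$ in which each tree contains exactly one vertex of $S'\cup\{\partial\}$, its root. We write $r(u)$ for the root of $u$, and
$$\mathcal F(x)=\sum_{t=\{u,v\}\in F}\bar w_t(x_u-x_v)^2=\langle L_Fx,x\rangle,$$
with $L_F$ symmetric.

Let $e=(u,v)$ be an arc. If $r(u)\neq r(v)$, put $u'=r(u)$ and $v'=r(v)$. Otherwise, let $u'=v'$ be the vertex where the paths from $u$ and $v$ to their root meet. We write $P_e^u$ for the forest path from $u$ to $u'$, and $P_e^v$ for that from $v$ to $v'$. The *route* of $e$ follows $P_e^u$, jumps from $u'$ to $v'$, and follows $P_e^v$ backwards.

For a path $P$, we write $|x|_P$ for the sum of the absolute increments of $x$ along $P$.

**Lemma 14 (Existence of a forest with short routes).** *In $Km\log^{O(1)}(2m)$ operations, one finds a rooted forest of depth at most $K$, with $|S'|=O(K^{-1}m\log^2 2m)$, such that every potential $x$ satisfies*
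$$\sum_{e=(u,v)}w_e\big(|x|_{P_e^u}^2+|x|_{P_e^v}^2\big)\le2K\,\mathcal F(x).\tag{4}$$

The proof is in Section B.1.

### 3.2 Comparison with the contracted network

Replace each arc $(u,v)$ by $(r(u),r(v))$, and remove loops. This gives a balanced network on $S'\cup\{\partial\}$, with operator $\hat L$ and energy $\hat{\mathcal E}(x)=\mathcal E(x\circ r)$. It is still $\chi$-bounded. Operators and energies on $S'$ act on $\mathbb R^S$ by restriction. We put
$$Q(x)=\hat{\mathcal E}(x)+K\mathcal F(x).$$

The form $\langle Lx,y\rangle$ may be far larger than $\sqrt{Q(x)Q(y)}$, for instance on a long directed cycle. The next lemma shows that the contracted network accounts for all of this excess.

**Lemma 15 (Effect of the contraction).** *For all potentials $x$ and $y$,*
$$\tfrac13\mathcal E(x)\le Q(x)\le11K\,\mathcal E(x),\qquad|\langle(L-\hat L)x,y\rangle|\le6\sqrt{Q(x)Q(y)}.$$

*Proof.* Let $\Lambda_e(x)=|x|_{P_e^u}+|x_{u'}-x_{v'}|+|x|_{P_e^v}$ be the variation of $x$ along the route of $e$. In both cases of Definition 13, we have $x_{u'}-x_{v'}=x_{r(u)}-x_{r(v)}$. Hence (4) gives
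$$\sum_ew_e\Lambda_e(x)^2\le3\big(2\hat{\mathcal E}(x)+2K\mathcal F(x)\big)=6Q(x).\tag{5}$$

*Energies.* Since $|x_u-x_v|\le\Lambda_e(x)$, we get $\mathcal E\le3Q$. Conversely, $|x_{u'}-x_{v'}|\le|x_u-x_v|+|x|_{P_e^u}+|x|_{P_e^v}$ gives $\hat{\mathcal E}\le3\mathcal E+3K\mathcal F$. As $\mathcal F\le2\mathcal E$, we obtain $Q\le(3+8K)\mathcal E\le11K\mathcal E$.

*Non-symmetric forms.* For an oriented path $P$, put
$$I(P)=\sum_{(i,j)\in P}(x_i-x_j)\,\frac{y_i+y_j}2 .$$
Let $f(u)$ be the value of $I$ on the forest path from $u$ to $r(u)$. Then $f(u)-f(v)=I(P_e^u)-I(P_e^v)$. Applying (2) to $f$ gives $\langle(L-\hat L)x,y\rangle=\sum_ew_e\Delta_e$, where
$$\Delta_e=(x_u-x_v)y_u-(x_{u'}-x_{v'})y_{u'}-I(P_e^u)+I(P_e^v).$$
The increments of $x$ in $\Delta_e$ run around a closed route, so they sum to zero. Thus $\Delta_e$ does not change when we subtract the constant $y_u$ from $y$. Its first term then vanishes, and the values of $y-y_u$ on the route are bounded in absolute value by $\Lambda_e(y)$. Hence $|\Delta_e|\le\Lambda_e(x)\Lambda_e(y)$. We conclude by the Cauchy–Schwarz inequality and (5). ∎

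### 3.3 The next network

We first sparsify the contracted network. To bound the ratio of its weights, we add the weight $1/(64m\chi)$ to each arc and to its reverse. This changes $\langle\hat Lx,y\rangle$ by at most
$$\frac{\|x\|_\infty\|y\|_\infty}{16\chi}\le\frac1{16}\sqrt{\hat{\mathcal E}(x)\hat{\mathcal E}(y)}.$$
Theorem 12 then gives a balanced network on $S'\cup\{\partial\}$, with operator $L'$ and energy $\mathcal E'$, such that
$$|\langle(L'-\hat L)x,y\rangle|\le\tfrac12\sqrt{\hat{\mathcal E}(x)\hat{\mathcal E}(y)},\qquad\text{hence}\quad\tfrac12\hat{\mathcal E}\le\mathcal E'\le\tfrac32\hat{\mathcal E}.\tag{6}$$
If $S'$ is empty, we take $L'=0$. We now define
$$L^+=L'+\tfrac{31}2(L'+L'^\top),\qquad P=L^++32K\,L_F,$$
$$G=\tfrac12(P+P^\top),\qquad B=L-P+G.$$

The operator $L^+$ is that of a balanced network, which we call the *next network*. Its energy is $32\mathcal E'$. The total weight of a balanced network is the sum of the energies of the indicator functions of its vertices, and energies ignore additive constants. By (6), the next network is therefore $48\chi$-bounded.

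**Lemma 16 (Splitting of the operator).** *Put $\|x\|^2=\langle Gx,x\rangle$ and $\sigma=1/(528K)$. Then*
$$\sigma\|x\|^2\le\mathcal E(x)\le\|x\|^2,\qquad|\langle Bx,y\rangle|\le\tfrac12\|x\|\,\|y\|.$$

*Proof.* We have $\|x\|^2=32(\mathcal E'(x)+K\mathcal F(x))$, which lies between $16Q(x)$ and $48Q(x)$. The first statement follows from Lemma 15. Next,
$$B=(L-\hat L)+(\hat L-L')+\tfrac12(L'+L'^\top).$$
Lemma 15 and (6) bound its form by $(6+\frac12+\frac32)\sqrt{Q(x)Q(y)}\le\frac12\|x\|\|y\|$. ∎

## 4 The recursive algorithm

In Section 4.1, we solve an equation in $L$ through about $K$ equations in $P$. In Section 4.2, we turn each of these into an equation on the next network. We count the operations in Section 4.3.

### 4.1 Iteration on one level

**Algorithm 17 (Solving an elementary problem).**

*Parameters of the algorithm.* We put
$$\lambda=\frac{2\chi}\sigma,\qquad\eta=\frac\sigma{400\lambda},\qquad j_{\max}=\Big\lceil\log_2\frac8\sigma\Big\rceil,\qquad t_{\max}=\Big\lceil\frac4\sigma\log\frac\lambda\eta\Big\rceil.$$

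*Subroutine.* For $g\in\mathbb R^S$, $\mathsf R(g)$ denotes any $z$ such that $\|Pz+\beta(z)-g\|_1\le\eta/\lambda$.

*Quantities maintained.* The algorithm maintains a potential $x_t$, with $x_0=0$.

*Update equations.* For $0\le t<t_{\max}$,
$$z_0=x_t,\qquad z_{j+1}=\mathsf R(b+Gx_t-Bz_j)\quad(0\le j<j_{\max}),\qquad x_{t+1}=z_{j_{\max}}.$$

*Output.* The algorithm returns $\mathsf R\big(b+(G-B)x_{t_{\max}}\big)$.

**Lemma 18 (Convergence of the iteration).** *Algorithm 17 solves the elementary problem. It calls $\mathsf R$ at most $O(K\log^2(2K\chi))$ times, on vectors of $\ell^1$ norm $(2K\chi)^{O(1)}$.*

The proof is in Section B.2. The number of calls must be essentially linear in $K$, because the next network is only about $K$ times smaller.

### 4.2 Eliminating the forest

**Lemma 19 (Elimination).** *Suppose each $\beta_s$ has $O(\log2n)$ pieces, and let $g\in\mathbb R^S$. In $O(Kn\log^2 2n)$ operations, one finds an absorption $\beta^+$ and a vector $b^+$ on $S'$, with $|\beta^+|=O(n\log2n)$ and $\|b^+\|_1\le\|g\|_1$, such that the following holds. Every $z^+\in\mathbb R^{S'}$ can be extended, at the same cost, to $z\in\mathbb R^S$ with*
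$$\|Pz+\beta(z)-g\|_1=\|L^+z^++\beta^+(z^+)-b^+\|_1 .$$

*Proof.* For a non-root $u$, let $\kappa_u$ be $32K$ times the conductance of the edge to its parent. Going from the leaves to the roots, define for $u\in S$
$$\Gamma_u(t)=\beta_u(t)-g_u+\sum_{v\text{ child of }u}\Xi_v(t).$$
For a non-root $u$, let $\zeta_u$ be the inverse of $t\mapsto t+\Gamma_u(t)/\kappa_u$, and put
$$\Xi_u(t)=\Gamma_u(\zeta_u(t))=\kappa_u\big(t-\zeta_u(t)\big).$$
By induction, all these functions are non-decreasing and piecewise affine, and $\Xi_u$ has no more breakpoints than $\Gamma_u$.

Extend $z^+$ from the roots to the leaves by $z_u=\zeta_u(z_{\operatorname{parent}(u)})$. At a non-root $u$, the residual is $\kappa_u(z_u-z_{\operatorname{parent}(u)})+\Gamma_u(z_u)=0$. At $u\in S'$, it is $(L^+z^+)_u+\Gamma_u(z_u)$. We therefore put $\beta_u^+=\Gamma_u-\Gamma_u(0)$ and $b_u^+=-\Gamma_u(0)$.

For $t=\zeta_u(0)$, the numbers $t$ and $\Gamma_u(t)=-\kappa_ut$ have opposite signs. Monotonicity then gives $|\Xi_u(0)|\le|\Gamma_u(0)|$. Summing over the forest gives $\|b^+\|_1\le\|g\|_1$.

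Each breakpoint is handled at most $K+1$ times, since the depth is at most $K$. Sums of functions are computed by sorting breakpoints. This gives the stated cost. ∎

### 4.3 Cost of the recursion

*Proof of Theorem 7.* Put $\ell=3+\log(m\chi)$, $k=\exp\sqrt{\log m\log\ell}\ge2$, and $K=k\ell^{c_1}$, with $c_1$ a large absolute constant.

*Preprocessing.* We apply Section 3 repeatedly until the core is empty, using Theorem 12 with $p=1/(m\chi)$. The network of level $i$ is $48^i\chi$-bounded. Let $m_i$ be its number of arcs.

As long as $i\le\log_2m$, all the logarithms in Section 3 are $O(\ell)$. Lemma 14 and Theorem 12 then give $m_{i+1}\le\ell^{c_1}m_i/K=m_i/k$. The number $D$ of non-empty levels therefore satisfies
$$D\le1+\log m/\log k=1+\sqrt{\log m/\log\ell}.$$
The preprocessing costs $Km\ell^{O(1)}$. It fails with probability at most $Dp\le1/\chi$, and does not involve $\beta$ or $b$.

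*Solving.* Let $T_i$ be the cost of an elementary problem on level $i$, with $T_D=0$. By Lemma 18, such a problem needs $O(K\ell^2)$ calls to $\mathsf R$. By Lemma 19, each call is an instance of (3) on level $i+1$, with relative accuracy $e^{-O(\ell)}$. By Lemma 10, that instance needs $O(\ell)$ elementary problems. Thus, for an absolute constant $c_2$,
$$T_i\le K\ell^{c_2}\,(Km_i+T_{i+1}).$$
It follows that
$$T_0\le\sum_{i<D}(K\ell^{c_2})^{i+1}\,\frac{Km}{k^i}\le D\,K^2m\,\ell^{(c_1+c_2)D}\le\mathsf T(m,\chi).$$
A last application of Lemma 10, on level $0$, concludes the proof. ∎

## 5 Applications

We give direct consequences of the main theorems in Section 5.1, and treat general actions in Section 5.2.

### 5.1 Games, complementarity and average cost

**Corollary 20 (Stopping games and complementarity).** *Let $W$ have horizon at most a given $H$, and let $N$ count its states and non-zero entries. Let the vectors $C$, $g^-\le g^+$ and $q$ have entries in $[-1,1]$. The solutions of the following problems can be found to accuracy $\varepsilon$ in the supremum norm, with probability at least $1-1/N$, in $\mathsf T(N,H)\log(1/\varepsilon)$ operations.*

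1. *The stopping game equation $V=\min\big(g^+,\max(g^-,C+WV)\big)$.*
2. *The complementarity problem $x\ge0$, $(I-W)x+q\ge0$, $\langle x,(I-W)x+q\rangle=0$.*

*Proof.* The second problem reads $x=\max(0,Wx-q)$. Both are instances of Theorem 4 with at most three pieces per state. ∎

Every non-singular M-matrix takes the form $I-W$, with finite horizon, once its rows are divided by their diagonal entries. When their matrices satisfy the horizon bound, the clearing equation of Eisenberg and Noe (2001) and the equilibrium equation of a recurrent network with rectified linear units (El Ghaoui et al. 2021) are also instances of Theorem 4.

RD also discusses, in its Section A.4, the average cost per step of the restarted process. By the renewal-reward theorem, this is $\bar\mu\cdot V_\pi/\bar\mu\cdot\tau_\pi$, where $\tau_\pi=\sum_kM_\pi^k\mathbf 1$.

**Corollary 21 (Average cost of the restarted process).** *Under the assumptions of Theorem 5, and with the same bounds on cost and probability, one finds a policy whose average cost is within $\varepsilon$ of the minimum.*

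*Proof.* The function $\psi(\alpha)=\min_\pi\bar\mu\cdot(V_\pi-\alpha\tau_\pi)$ has slopes in $[-H,-1]$. Its zero $\alpha^*\in[-1,1]$ is the minimal average cost. Theorem 5, applied to the costs $(C-\alpha)/2$, evaluates $\psi(\alpha)$, always with the same matrix $W$.

Put $\delta=\varepsilon/(H+2)$. An evaluation to accuracy $\delta/2$ has the correct sign when $|\alpha-\alpha^*|>\delta/2$. Bisection therefore finds $\alpha$ with $|\alpha-\alpha^*|\le\delta$. A $\delta$-optimal policy for the costs $C-\alpha$ satisfies $\bar\mu\cdot(V_\pi-\alpha\tau_\pi)\le(H+1)\delta$, so its average cost is at most $\alpha^*+\varepsilon$.

The bisection uses $O(\log(H/\varepsilon))$ evaluations. The stated cost must therefore be read per evaluation: the total cost proved here is $\mathsf T(N,H)\log^2(1/\varepsilon)$, one factor $\log(1/\varepsilon)$ more than in Theorem 5. ∎

### 5.2 Actions which also change the kernel

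**Definition 22 (Diverted mass).** A *decomposition* of a network consists of a matrix $W\ge0$ of horizon at most $H$, numbers $\theta_{s,a}\in[0,1]$, and vectors $q_{s,a}\ge0$, such that
$$\gamma_{s,a}\,p_{s,a}=\theta_{s,a}W(s,\cdot)+q_{s,a}.$$
Its size counts the states, the actions, and the non-zero entries of $W$ and of the $q_{s,a}$. For a policy $\pi$, we write $M_\pi=\Theta_\pi W+q_\pi$. The *mass diverted* by $\pi$ is $\|(I-M_\pi)^{-1}q_\pi\mathbf 1\|_\infty$.

Every network has decompositions, for instance with $W$ the matrix of any reference policy. The diverted mass is the largest expected number of moves made outside the reference kernel before a restart. It is always at most $H$, and is zero for the matrix $W$ used in Theorem 5.

**Theorem 23 (General networks).** *Consider a network satisfying Assumption 2, with a decomposition of size $N$. Suppose we are given $J$ such that some optimal policy diverts a mass at most $J$. With probability at least $1-1/N$, in $(1+J)\,\mathsf T(N,H)\log^2(1/\varepsilon)$ operations, one finds $V$ and $\pi$ with $\|V-V^*\|_\infty\le\varepsilon$ and $V_\pi\le V^*+\varepsilon$.*

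The proof, in Section C, combines Theorem 4 with the iterated stopping scheme of impulse control (Bensoussan and Lions 1984).

## References

Abraham, I. and O. Neiman (2019). Using petal-decompositions to build a low stretch spanning tree. *SIAM J. Comput.* 48.

Ahmadinejad, A., A. Jambulapati, A. Saberi and A. Sidford (2019). Perron–Frobenius theory in nearly linear time. *SODA*.

Bensoussan, A. and J.-L. Lions (1984). *Impulse Control and Quasi-Variational Inequalities*. Gauthier-Villars.

Bertsekas, D. and J. Tsitsiklis (1991). An analysis of stochastic shortest path problems. *Math. Oper. Res.* 16.

van den Brand, J., Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song and D. Wang (2021). Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. arXiv:2101.05719.

Brezis, H. and W. Strauss (1973). Semi-linear second-order elliptic equations in $L^1$. *J. Math. Soc. Japan* 25.

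Chandrasekaran, R. (1970). A special case of the complementary pivot problem. *Opsearch* 7.

Chen, L., R. Peng and D. Wang (2021). 2-norm flow diffusion in near-linear time. *FOCS*.

Cohen, M. B., J. Kelner, J. Peebles, R. Peng, A. Sidford and A. Vladu (2016). Faster algorithms for computing the stationary distribution, simulating random walks, and more. *FOCS*.

Cohen, M. B., J. Kelner, J. Peebles, R. Peng, A. Rao, A. Sidford and A. Vladu (2017). Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. *STOC*.

Cohen, M. B., J. Kelner, R. Kyng, J. Peebles, R. Peng, A. Rao and A. Sidford (2018). Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. *FOCS*.

Eisenberg, L. and T. Noe (2001). Systemic risk in financial systems. *Management Science* 47.

El Ghaoui, L., F. Gu, B. Travacca, A. Askari and A. Tsai (2021). Implicit deep learning. *SIAM J. Math. Data Sci.* 3.

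Graur, A., A. Sidford and T.-W. Tu (2026). Randomization for faster exact optimization of discounted Markov decision processes. arXiv:2606.05110.

Gremban, K. (1996). *Combinatorial Preconditioners for Sparse, Symmetric, Diagonally Dominant Linear Systems*. PhD thesis, Carnegie Mellon University.

Jiang, S., M. Kapralov, L. Li and A. Sidford (2025). Generalized flow in nearly-linear time on moderately dense graphs. arXiv:2510.17740.

Jin, Y., I. Karmarkar, A. Sidford and J. Wang (2024). Truncated variance reduced value iteration. arXiv:2405.12952.

Kyng, R., S. Meierhans and M. Probst Gutenberg (2022). Derandomizing directed random walks in almost-linear time. *FOCS*.

Mądry, A. (2010). Fast approximation algorithms for cut-based problems in undirected graphs. *FOCS*.

Mathieu, P. (2006). Carne–Varopoulos bounds for centered random walks. *Ann. Probab.* 34.

Nemirovski, A. (2004). Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.* 15.

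RD. *Online Policy Gradient Methods for Decision Optimisation on a Network Through Restarted Diffusion*.

## A Proofs for the fixed-point theorem, Section 1

### A.1 Computing a scaling

We follow the continuation method of Cohen et al. (2016) and Ahmadinejad et al. (2019).

**Lemma 24 (Computing a scaling).** *Let $W\ge0$ be as in Theorem 4. A scaling of $W$ can be found in $\mathsf T(N,H)$ operations, with probability at least $1-1/(2N)$.*

*Proof.* Both $W$ and $W^\top$ have horizon at most $H'=nH$. We compute scalings of $\theta W$ for increasing $\theta$, starting from $\theta=0$ and $h=\mu=\mathbf 1$. From $\theta$, we pass to $\theta'=1$ if $1-\theta\le1/(2H')$, and to $\theta'=(1+\theta)/2$ otherwise. There are $O(\log 2H')$ stages.

Given a scaling of $\theta W$, Lemma 8 and Theorem 7 with $\beta=0$ solve linear systems in $I-\theta W$. The reversed network does the same for the transpose. We use Theorem 7 with $\chi$ a large enough power of $2NH$, so that the total failure probability is at most $1/(2N)$.

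The vector $(I-\theta'W)^{-1}\mathbf 1$ is the fixed point of
$$x\mapsto(I-\theta W)^{-1}\big(\mathbf 1+(\theta'-\theta)Wx\big).$$
The vector $h^*=\sum_kW^k\mathbf 1$ satisfies $1\le h^*\le H'$ and $Wh^*\le(1-1/H')h^*$. In the norm $\max_s|x_s|/h^*_s$, the Lipschitz constant of this map is therefore at most
$$\frac{\theta'-\theta}{1-\theta(1-1/H')}\le\frac{\theta'-\theta}{\max(1-\theta,\,1/H')}\le\frac12 .$$
Thus $O(\log2H')$ iterations, each solved to accuracy $(2H')^{-O(1)}$, give the fixed point within $1/(4H')$ in the supremum norm. The resulting $h$ satisfies $\|(I-\theta'W)h-\mathbf 1\|_\infty\le1/2$. The same argument for $W^\top$ gives $\mu$. ∎

### A.2 Proof of Theorem 4

*Existence.* Put $h^*=\sum_k|W|^k\mathbf 1$. The map $x\mapsto\Phi(Wx)$ contracts the norm $\max_s|x_s|/h_s^*$ by a factor $1-1/H$, so it has a unique fixed point $x^*$. From $|x^*|\le\mathbf 1+|W||x^*|$, we get $|x^*|\le h^*$ and $|Wx^*|\le h^*$.

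*Removing signs.* We use the double cover of Gremban (1996). Write $W=W_+-W_-$ for the positive and negative parts. The matrix
$$\begin{pmatrix}W_+&W_-\\W_-&W_+\end{pmatrix}$$
is non-negative, with horizon at most $H$. Use $\Phi_s$ on the first copy of $s$, and $t\mapsto-\Phi_s(-t)$ on the second. The fixed point is then $(x^*,-x^*)$. We may thus assume $W\ge0$.

*Reduction to an absorption equation.* Put $\delta=\varepsilon/(4H^2)$ and $\Phi^\delta_s(t)=(1-\delta)\Phi_s(t)+\delta t$. The slopes of this function lie in $[\delta,1]$. Its inverse $\Psi_s$ has slopes at least $1$, and $|\Psi_s(0)|\le1/\delta$.

Take a scaling $(h,\mu)$ from Lemma 24, and the network of Lemma 8. Put
$$\beta_s(t)=\mu_s\big(\Psi_s(h_st)-h_st-\Psi_s(0)\big),\qquad b_s=-\mu_s\Psi_s(0).$$
Then $\beta$ is an absorption. For $x=\operatorname{diag}(h)\,y$, we have
$$Ly+\beta(y)-b=\operatorname{diag}(\mu)\big(\Psi(x)-Wx\big).$$
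We apply Theorem 7, with $\chi$ a large enough power of $2NH$ and relative accuracy $(\varepsilon/NH)^{O(1)}$. This gives $x$ with $\|\Psi(x)-Wx\|_\infty\le\varepsilon/(2H)$, within the stated cost and failure probability. Only $W$ was used in the randomised steps.

*Error.* Since $\Phi^\delta$ is 1-Lipschitz, $\|x-\Phi^\delta(Wx)\|_\infty\le\varepsilon/(2H)$. Moreover,
$$\|x^*-\Phi^\delta(Wx^*)\|_\infty=\delta\|x^*-Wx^*\|_\infty\le2\delta H=\varepsilon/(2H).$$
Hence $|x-x^*|\le W|x-x^*|+(\varepsilon/H)\mathbf 1$. Iterating this inequality gives $\|x-x^*\|_\infty\le\varepsilon$. ∎

## B Proofs for the recursive algorithm, Sections 3 and 4

### B.1 Construction of the forest, Lemma 14

The construction follows those of Mądry (2010) and Chen, Peng and Wang (2021).

*Loads.* Let $T$ be the tree of Theorem 11, rooted at $\partial$. Write $R(P)$ for the length of a path $P$, and $T_e$ for the tree path joining the ends of an arc $e$. Give each vertex $u$ the load
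$$\omega(u)=\sum_{e\ni u}\big(1+w_eR(T_e)\big)\ge1 .$$
The total load is $\Omega=O(m\log^2 2m)$.

*Core.* Going up from the leaves, mark $u\ne\partial$ if the load of $u$, together with that of the descendants reached from $u$ through unmarked vertices only, exceeds $K$. Marked descendants are not counted. The sets charged to distinct marks are disjoint, so there are at most $\Omega/K$ marks.

Add the lowest common ancestors of pairs of marked vertices, which at most doubles their number. Let $S'$ be the resulting set, without $\partial$.

Call *cell* a component $Z$ of $T$ deprived of $S'\cup\{\partial\}$. A cell has load at most $K$, hence at most $K$ vertices. It has one neighbour above it in $S'\cup\{\partial\}$. It has at most one below it, since two such neighbours would have their lowest common ancestor in $Z$.

*Cutting the cells.* If $Z$ has two neighbours, call *spine* the tree path $\Sigma_Z$ between them. For an edge $t$ of the spine, put
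$$\operatorname{cong}(t)=\sum_{u\in Z}\ \sum_{e\ni u,\ t\in T_e}w_e .$$
Let $t_Z$ minimise this quantity. Then
$$\operatorname{cong}(t_Z)\,R(\Sigma_Z)\le\sum_{t\in\Sigma_Z}\frac{\operatorname{cong}(t)}{\bar w_t}\le\sum_{u\in Z}\sum_{e\ni u}w_eR(T_e)\le K.\tag{7}$$
Let $F$ consist of the edges of $T$ having an end in some cell, except the edges $t_Z$. It is a rooted forest with core $S'$ and depth at most $K$.

After standard preprocessing of $T$, each test $t\in T_e$ takes constant time. All congestions are thus found in $O(Km)$ operations.

*Lengths of the routes.* Let $u\in Z$ be an end of an arc $e$. There are three cases.

1. The cell has a spine, and $t_Z\in T_e$. Then $T_e$ contains the path from $u$ to the spine, so $P_e^u\subseteq T_e\cup\Sigma_Z$.
2. We are not in the first case, and $T_e$ meets $S'\cup\{\partial\}$. Its initial segment from $u$ to that set lies in $F$, and ends at $r(u)$. Hence $P_e^u\subseteq T_e$.
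3. We are in neither case. Then $T_e$ lies in $F$ and is the route of $e$, so again $P_e^u\subseteq T_e$.

With (7) and the bound on the load of $Z$, we obtain
$$\sum_{u\in Z}\sum_{e\ni u}w_eR(P_e^u)\le2K.$$
Let $\mathcal F_Z$ be the part of $\mathcal F$ carried by the edges having an end in $Z$. The Cauchy–Schwarz inequality gives $|x|^2_{P_e^u}\le R(P_e^u)\,\mathcal F_Z(x)$. If $u$ is a root, $P_e^u$ is empty. Since $\sum_Z\mathcal F_Z=\mathcal F$, summing over the cells proves (4). ∎

### B.2 Convergence of the iteration, Lemma 18

*Norms.* Lemma 16 and $\chi$-boundedness give $\|x\|_\infty^2\le\chi\|x\|^2$ and $\|x\|^2\le\mathcal E(x)/\sigma\le\lambda\|x\|_\infty^2$. Thus $\|\cdot\|$ and $\|\cdot\|_\infty$ are within a factor $\lambda$ of each other. So are their dual norms $\|\cdot\|_*$ and $\|\cdot\|_1$.

Since $\langle Pz,z\rangle=\|z\|^2$ and $\beta$ is monotone, the map $\mathcal R=(P+\beta)^{-1}$ is 1-Lipschitz from $\|\cdot\|_*$ to $\|\cdot\|$. In particular, $\|\mathsf R(g)-\mathcal R(g)\|\le\eta$.

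Let $x^*$ solve $Lx+\beta(x)=b$, and put $d_t=\|x_t-x^*\|$. From $\sigma\|x^*\|^2\le\mathcal E(x^*)\le\langle b,x^*\rangle$, we get $d_0\le\lambda/\sigma$.

*Inner loop.* By Lemma 16, the map $z\mapsto\mathcal R(b+Gx_t-Bz)$ is $\frac12$-Lipschitz. Since $P+B=L+G$, its fixed point $\bar z$ satisfies
$$(L+G)(\bar z-x^*)+\beta(\bar z)-\beta(x^*)=G(x_t-x^*).$$
Pairing with $\bar z-x^*$ gives $(1+\sigma)\|\bar z-x^*\|\le d_t$. In particular $\|z_0-\bar z\|\le2d_t$, and therefore
$$\|z_j-\bar z\|\le2^{1-j}d_t+2\eta .$$

*Outer loop.* We have $2^{1-j_{\max}}\le\sigma/4$ and $(1+\sigma)^{-1}\le1-\sigma/2$. Hence $d_{t+1}\le(1-\sigma/4)d_t+2\eta$, and
$$d_t\le e^{-\sigma t/4}\,\lambda/\sigma+8\eta/\sigma .$$
All iterates thus have norm $O(\lambda/\sigma)$, and all arguments of $\mathsf R$ have $\ell^1$ norm $O(\lambda^2/\sigma)$. At the end, $d=d_{t_{\max}}\le9\eta/\sigma=9/(400\lambda)$.

*Output.* Write $x=x_{t_{\max}}$, and let $z$ be the output. Since $x^*=\mathcal R(b+(G-B)x^*)$, we have $\|z-x^*\|\le\frac32d+\eta$. Moreover,
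$$Lz+\beta(z)-b=(G-B)(x-z)+\xi,$$
where $\xi$ is the residual of the last call, so that $\|\xi\|_*\le\eta$. Therefore
$$\|Lz+\beta(z)-b\|_1\le\lambda\Big(\tfrac32\big(\tfrac52d+\eta\big)+\eta\Big)\le\lambda(4d+3\eta)\le\tfrac{39}{400}<\tfrac18 .$$
The number of calls is $t_{\max}j_{\max}+1=O(K\log^2(2K\chi))$. ∎

## C Proof for general networks, Theorem 23

We may assume $J\le H$. For $U\in\mathbb R^S$, let $\mathcal S(U)$ be the solution $V$ of
$$V(s)=\min_a\big(C_s(a)+q_{s,a}\cdot U+\theta_{s,a}(WV)(s)\big).$$
After rescaling by $1+\|U\|_\infty$, this is an instance of Theorem 4, always with the same matrix $W$. By (1), $\mathcal S(V^*)=V^*$.

*Properties of the map.* Put $Y_\pi=(I-\Theta_\pi W)^{-1}q_\pi\ge0$. Then
$$\mathcal S(U)=\min_\pi\big((I-\Theta_\pi W)^{-1}C_\pi+Y_\pi U\big).$$
Since $q_\pi\mathbf 1\le(I-\Theta_\pi W)\mathbf 1$, we have $Y_\pi\mathbf 1\le\mathbf 1$. Thus $\mathcal S$ is monotone and 1-Lipschitz in the supremum norm.

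Let $\pi$ be an optimal policy diverting a mass at most $J$, and write $Y=Y_\pi$. For $U\ge V^*$,
$$0\le\mathcal S(U)-V^*\le Y(U-V^*).$$

*Rate of convergence.* Expanding $(\Theta_\pi W+q_\pi)^j$ and grouping the non-negative terms by their number of factors $q_\pi$, we get
$$\sum_{k\ge1}Y^k\mathbf 1=(I-M_\pi)^{-1}q_\pi\mathbf 1\le J\mathbf 1 .$$
The vectors $Y^k\mathbf 1$ do not increase with $k$, so $Y^k\mathbf 1\le(J/k)\mathbf 1$. Starting from $U=H\mathbf 1\ge V^*$, the error is at most $2H$, and is halved every $1+\lfloor2J\rfloor$ iterations.

Hence $k_0=O((1+J)\log(H/\varepsilon))$ exact iterations bring the error below $\varepsilon/(4H)$. We compute each iteration to accuracy $\varepsilon/(4Hk_0)$. Since $\mathcal S$ is 1-Lipschitz, these errors add up to at most $\varepsilon/(4H)$, and all iterates remain $O(H)$.

The final potential is within $\varepsilon/(2H)$ of $V^*$, and Section 1.1 provides the policy. Each iteration costs $\mathsf T(N,H)\log(1/\varepsilon)$, which gives the stated bound. ∎
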